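# How fast may the parameter of an entropy-like proximal algorithm vanish?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the iteration $x^k\in\operatorname{argmin}\{f(x)+\mu_k d(x,x^{k-1})\}$ on the nonnegative orthant, where $d$ is Eggermont's entropy-like distance, and ask whether $\mu_k$ can tend to zero too fast. Put $\sigma_k=\sum_{j\le k}1/\mu_j$. If $f$ is locally Lipschitz and subanalytic, we prove that every bounded sequence of iterates converges, provided that $\ln(1/\mu_{k+1})\le O(\sigma_k^{\varepsilon})$ for every $\varepsilon>0$. A single $\varepsilon<2\beta$ suffices, where $1-\beta$ is a Łojasiewicz exponent of $f$ in square-root coordinates at the accumulation points. In the other direction, we construct polynomials in six variables that have compact solution sets and are homogeneous with respect to a solution. For suitable nonincreasing $\mu_k\to0$ and an open set of starting points, the iterates have exactly two accumulation points. These examples show that the constant $2$ is optimal and that no fixed $\varepsilon$ works for all polynomials.

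**Key words.** Proximal algorithm, entropy-like distance, Łojasiewicz inequality, homogeneous polynomial, vanishing parameter.

## 1 Introduction

The proximal point method of Martinet [15] and Rockafellar [17] minimizes a function $f$ by solving the regularized problems
$$x^k\in\operatorname*{argmin}_{x\in\mathbb R^n}\{f(x)+\mu_k\|x-x^{k-1}\|^2\},\qquad \mu_k>0. \tag{1}$$
For the constrained problem
$$\min f(x)\quad\text{s.t.}\quad x\ge0, \tag{2}$$
the quadratic term can be replaced by a $\varphi$-divergence, which keeps the iterates positive [14, 18]. The kernel $\varphi(t)=t-1-\ln t$, due to Eggermont [13], leads to the algorithm
$$x^0>0,\qquad x^k\in\operatorname*{argmin}_{x>0}\{f(x)+\mu_kd(x,x^{k-1})\}, \tag{3}$$
where
$$d(x,y)=\sum_{i=1}^ny_i\varphi(x_i/y_i)=\sum_{i=1}^n\big[y_i\ln(y_i/x_i)+x_i-y_i\big]. \tag{4}$$

Chen and Pan [12] analyzed (3)–(4) for differentiable nonconvex $f$ with a nonempty bounded solution set. They proved that the iterates converge for all positive parameters when $f$ is quasi-convex. When $f$ is homogeneous with respect to a solution, they proved that the iterates are bounded, and that the accumulation points are solutions if $\mu_k\to0$. Convergence of the whole sequence was left open in that case. Their theorems put no limit on the speed at which $\mu_k$ vanishes, and their experiments use $\mu_{k+1}=0.1\mu_k$. This suggests the following question.

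*If $f$ is a polynomial, or more generally is subanalytic, can a rapid decrease of $\mu_k$ prevent the iterates from converging?*

For the method (1) it cannot. Convergence under a Łojasiewicz inequality was proved by Attouch and Bolte [3], and a projection argument of Bolte, Daniilidis, Ley and Mazet [7] works for arbitrary positive parameters (see Remark 3.5).

For entropic distances, the closest results that we know are those of Chen and So [11] and of Chen, Fan and So [10]. They treat Bregman methods, in which the unknown occupies the other argument of the Kullback–Leibler divergence, by rescaling the Łojasiewicz inequality. Our square-root coordinates are the same device. Modrzyk, Bretin and Maxim [16] use the order of arguments in (4), and apply the Łojasiewicz property under coercivity conditions that control the approach to the boundary.

The usual route from this property to convergence [4] requires a uniform relative error bound, which (3) lacks when $\mu_k\to0$. Already for $n=1$ and $f(x)=x$, the quotient of $x^kf'(x^k)^2$ by $\mu_k^2d(x^k,x^{k-1})$ grows like $1/(\mu_k\ln(1/\mu_k))$. On the negative side, the related examples of nonconvergence that we know use a nonanalytic objective [1], a specially built kernel [8], or a rotational operator [9].

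The purpose of this paper is to answer the question for (3)–(4). Let $\sigma_k=\sum_{j=1}^k1/\mu_j$ and consider the condition

**(S$_\varepsilon$)** There is a constant $C$ such that $\ln(1/\mu_{k+1})\le C\sigma_k^{\varepsilon}$ for all $k\ge1$.

Proposition 3.3 shows that, for locally Lipschitz $f$, a bounded sequence converges if (S$_\varepsilon$) holds for some $\varepsilon<2\beta$. Here $1-\beta$ is a Łojasiewicz exponent in square-root coordinates at the accumulation points. For subanalytic $f$ this covers geometric and doubly exponential decay of $\mu_k$. Proposition 3.6 shows that the iterates can diverge on polynomials satisfying all the hypotheses of [12, Proposition 3.4(b)], with $\varepsilon/(2\beta)$ arbitrarily close to $1$.

We write $\mathbb R^n_+$ and $\mathbb R^n_{++}$ for the nonnegative and positive orthants, and $\|\cdot\|$ for the Euclidean norm. Square roots of vectors and the product $u\circ v$ are taken componentwise. We put
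$$h(x,y)=\|\sqrt x-\sqrt y\|,\qquad F(u)=f(u\circ u)\quad(u\in\mathbb R^n).$$
The limiting subdifferential of $F$ is denoted by $\partial F$.

## 2 Preliminaries

We first compare $d$ with the Hellinger distance $h$. Estimates such as (b) below are familiar in statistics; see [5].

**Lemma 2.1** *Let $x,y\in\mathbb R^n_{++}$. Then*

(a) $d(x,y)\ge h(x,y)^2$;

(b) *if $0<\eta\le1/4$ and $x\ge\eta y$, then* $d(x,y)\le4\ln(1/\eta)\,h(x,y)^2$;

(c) *if $y_i\le1$, then* $y_i\ln(1/x_i)-1\le y_i\varphi(x_i/y_i)\le y_i\ln(1/x_i)+x_i$.

**Proof.** The identity $\varphi(t)=(\sqrt t-1)^2+2\varphi(\sqrt t)$ gives (a). Since $\varphi(s)\le(s-1)^2/s$, it also gives $\varphi(t)\le5(\sqrt t-1)^2$ for $t\ge1/4$. For $\eta\le t<1/4$ we have $\varphi(t)\le\ln(1/\eta)\le4\ln(1/\eta)(\sqrt t-1)^2$. As $5<4\ln4$, part (b) follows. Part (c) holds because $-1\le y_i\ln y_i-y_i\le0$. □

**Definition 2.2** *A locally Lipschitz function $F$ has the Łojasiewicz property of order $\beta\in(0,1]$ at $\bar u$ if there are $c>0$ and a neighborhood $V$ of $\bar u$ such that*
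$$\|\xi\|\ge c\,(F(v)-F(\bar u))^{1-\beta}$$
*whenever $v\in V$, $F(v)>F(\bar u)$ and $\xi\in\partial F(v)$.*

The property of order $\beta$ implies the property of every smaller order. The following is the nonsmooth form of Łojasiewicz's theorem.

**Lemma 2.3** [6, Theorem 3.1] *A locally Lipschitz subanalytic function on $\mathbb R^n$ has, at each point, the Łojasiewicz property of some order.*

The next lemma is a standard consequence of the property (cf. [7]). We include the short proof.

**Lemma 2.4** *Let $F$ be locally Lipschitz and equal to $\bar f$ on a compact set $\Omega$. Suppose that it has the Łojasiewicz property of order $\beta$ at every point of $\Omega$. Then there is $K>0$ with the following property. If $u$ is sufficiently close to $\Omega$ and $0\le t\le\delta:=F(u)-\bar f$, then some $v$ satisfies*
$$F(v)\le\bar f+t,\qquad\|v-u\|\le K(\delta^\beta-t^\beta).$$

**Proof.** By compactness, the inequality of Definition 2.2 holds with a single constant $c$ on a neighborhood $V$ of $\Omega$. Put $K=2/(c\beta)$, and let $v$ minimize the continuous coercive function
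$$\max\{F(\cdot)-\bar f,\,t\}^\beta+K^{-1}\|\cdot-u\|.$$
Comparison with $u$ gives the bound on $\|v-u\|$. In particular, $v\in V$ when $u$ is close enough to $\Omega$. If $F(v)>\bar f+t$, the first-order condition provides $\xi\in\partial F(v)$ with $\beta(F(v)-\bar f)^{\beta-1}\|\xi\|\le c\beta/2$. This contradicts the choice of $c$. □

**Definition 2.5** *The function $f$ is homogeneous of degree $\kappa$ with respect to $x^*$ if $f(x^*+\lambda(x-x^*))-f(x^*)=\lambda^\kappa(f(x)-f(x^*))$ for all $x$ and all $\lambda\ge0$.*

If $f$ is continuous and bounded below on $\mathbb R^n_+$, then the subproblems in (3) have solutions, because the level sets of $d(\cdot,y)$ are compact subsets of $\mathbb R^n_{++}$. All our statements hold for every choice among these solutions.

## 3 Main results

We begin by showing that one step of (3) competes with a step in the Hellinger distance, at the price of a factor that is only logarithmic in $1/\mu$. This replaces the relative error bound. Put
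$$\ell(\mu)=\ln\max\{4,1/\mu\}.$$

**Lemma 3.1** *Let $B=[0,b]^n$, and suppose that $|f(z)-f(z')|\le M\|z-z'\|_1$ on $B$. Let $y\in B\cap\mathbb R^n_{++}$, and let $x$ minimize $f+\mu d(\cdot,y)$. Then*
$$f(x)+\mu d(x,y)\le f(z)+4\mu\,(M+\ell(\mu))\,h(z,y)^2\qquad\forall z\in B.$$

**Proof.** Put $\eta=\min\{\mu,1/4\}$ and $z_i'=\max\{z_i,\eta y_i\}$. Then $z'\in B\cap\mathbb R^n_{++}$ and $h(z',y)\le h(z,y)$. If $z_i'\ne z_i$, then $z_i<y_i/4$, and so
$$z_i'-z_i\le\eta y_i\le4\mu(\sqrt{y_i}-\sqrt{z_i})^2.$$
Hence $f(z')\le f(z)+4\mu Mh(z,y)^2$. Lemma 2.1(b) gives $d(z',y)\le4\ell(\mu)h(z,y)^2$. It remains to compare $x$ with $z'$ in the subproblem. □

Now let $\{x^k\}$ be generated by (3)–(4). We make two assumptions.

**(B1)** $f$ is locally Lipschitz on $\mathbb R^n_+$, and $\{x^k\}$ is bounded.

**(B2)** For every accumulation point $\bar x$ of $\{x^k\}$, the function $F$ has the Łojasiewicz property of order $\beta$ at $\sqrt{\bar x}$.

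Comparing $x^k$ with $x^{k-1}$ in (3) gives
$$f(x^k)+\mu_kd(x^k,x^{k-1})\le f(x^{k-1}). \tag{5}$$
Under (B1), $f(x^k)$ therefore decreases to a finite limit $\bar f$. We put $\delta_k=f(x^k)-\bar f$ and $\tau_k=4+\sigma_k$.

**Lemma 3.2** *Under (B1) and (B2), for arbitrary positive $\mu_k$, there is a constant $C$ such that for all large $k$*

(a) $\sqrt{d(x^k,x^{k-1})}\le C\sqrt{\ell(\mu_k)}\,(\delta_{k-1}^\beta-\delta_k^\beta)$;

(b) $\delta_k\le C(\ln\tau_k)^2/\tau_k$.

**Proof.** The set $\Omega$ of accumulation points of $\{\sqrt{x^k}\}$ is compact, $F=\bar f$ on $\Omega$, and $\operatorname{dist}(\sqrt{x^k},\Omega)\to0$. Let $k$ be large and $0\le t\le\delta_{k-1}$. Apply Lemma 2.4 with $u=\sqrt{x^{k-1}}$, and put $z=v\circ v$. Then $z$ lies in a box independent of $k$ and $t$. Moreover $f(z)\le\bar f+t$, and $h(z,x^{k-1})\le\|v-u\|$ because $u\ge0$. Lemma 3.1 now yields
$$\delta_k+\mu_kd(x^k,x^{k-1})\le t+C_1\mu_k\ell(\mu_k)\,(\delta_{k-1}^\beta-t^\beta)^2. \tag{6}$$

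(a) Take $t=\delta_k$ in (6).

(b) We may assume that $\delta_{k-1}\le1$. Take $t=(1-s)\delta_{k-1}$ with $s=1/(\mu_k\tau_k)=1-\tau_{k-1}/\tau_k$. Then $\delta_{k-1}^\beta-t^\beta\le1-(1-s)^\beta\le s$. Multiply (6) by $\tau_k$, and use $\ell(\mu_k)\le\ln\tau_k$ and $s\le\ln(\tau_k/\tau_{k-1})$. We obtain
$$\tau_k\delta_k\le\tau_{k-1}\delta_{k-1}+C_1\ln\tau_k\,\ln(\tau_k/\tau_{k-1}).$$
Since $\{\tau_k\}$ is increasing, summation gives (b). □

We can now prove the convergence result.

**Proposition 3.3** *Suppose that (B1) and (B2) hold, and that (S$_\varepsilon$) holds for some $\varepsilon\in(0,2\beta)$. Then*
$$\sum_{k\ge1}h(x^k,x^{k-1})\le\sum_{k\ge1}\sqrt{d(x^k,x^{k-1})}<\infty,$$
*and $\{x^k\}$ converges. If $\mu_k\to0$, its limit solves (2).*

**Proof.** If some $\delta_k$ vanishes, then (5) shows that the sequence is constant from that index on. So assume that all $\delta_k$ are positive, and fix $\varepsilon'\in(\varepsilon,2\beta)$. By (S$_\varepsilon$) and Lemma 3.2(b), for large $k$,
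$$\ell(\mu_k)\le C_2\,\tau_{k-1}^{\varepsilon}\le C_3\left(\frac{\tau_{k-1}}{(\ln\tau_{k-1})^2}\right)^{\varepsilon'}\le C_4\,\delta_{k-1}^{-\varepsilon'}.$$
Lemma 3.2(a) then gives
$$\sqrt{d(x^k,x^{k-1})}\le C_5\,\delta_{k-1}^{-\varepsilon'/2}\int_{\delta_k}^{\delta_{k-1}}t^{\beta-1}\,dt\le C_5\int_{\delta_k}^{\delta_{k-1}}t^{\beta-1-\varepsilon'/2}\,dt.$$
The right-hand sides are summable because $\varepsilon'<2\beta$. By Lemma 2.1(a), $\{\sqrt{x^k}\}$ is a Cauchy sequence.

Finally, for each $z>0$ we have $f(x^k)\le f(z)+\mu_kd(z,x^{k-1})$, and $d(z,x^{k-1})$ is bounded. If $\mu_k\to0$, it follows that $\bar f\le f(z)$. By continuity, the limit solves (2). □

**Corollary 3.4** *Let $f$ be locally Lipschitz and subanalytic on $\mathbb R^n_+$, and suppose that (S$_\varepsilon$) holds for every $\varepsilon>0$. Then every bounded sequence generated by (3)–(4) converges, and its limit solves (2) if $\mu_k\to0$.*

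**Proof.** The function $F$ is locally Lipschitz and subanalytic. It is constant on the compact set $\Omega$ from the proof of Lemma 3.2. Lemma 2.3 and a finite covering of $\Omega$ therefore give (B2) for some $\beta>0$, and Proposition 3.3 applies. □

Since $\sigma_k\ge1/\mu_k$, the condition on the parameters holds whenever $\mu_{k+1}\ge c\min\{1,\mu_k\}^N$ for some constants $c,N>0$. Boundedness is automatic for the homogeneous class of [12, Proposition 3.4]. Thus, for the locally Lipschitz subanalytic members of that class, the whole sequence converges to a solution under the rule $\mu_{k+1}=0.1\mu_k$.

**Remark 3.5** For the quadratic method (1), $x^k$ is a nearest point to $x^{k-1}$ in $\{f\le f(x^k)\}$. If $f$ is locally Lipschitz and subanalytic and the iterates are bounded, Lemma 2.4 applied to $f$ gives $\|x^k-x^{k-1}\|\le K(\delta_{k-1}^\beta-\delta_k^\beta)$ for large $k$, whatever the parameters are. This is the argument of [7].

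For (3), the factor $\ell(\mu_k)$ comes only from the boundary. If all accumulation points are positive, then $z\ge x^{k-1}/4$ in the proof of Lemma 3.2 for large $k$. In that case Lemma 2.1(b) gives (6) with a constant in place of $\ell(\mu_k)$, and (S$_\varepsilon$) is unnecessary.

In general, however, the restriction on the parameters cannot be removed.

**Proposition 3.6** *Let $r\ge1$ be an integer, and put*
$$\kappa=(2r+2)^2,\qquad\varepsilon_r=\frac{r^2+2r+3}{r^2\kappa}.$$
*There are a polynomial $f$ of degree $\kappa$ on $\mathbb R^6$, a nonincreasing sequence $\mu_k\to0$ satisfying (S$_{\varepsilon_r}$), and a nonempty open set $W\subset\mathbb R^6_{++}$ such that:*

(a) *the solution set of (2) is nonempty and compact, and $f$ is homogeneous of degree $\kappa$ with respect to a solution;*

(b) *every sequence generated by (3)–(4) from $x^0\in W$ is bounded and has exactly two accumulation points;*

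(c) *every such sequence satisfies (B2) with $\beta=1/(2\kappa)$.*

As $r\to\infty$, we have $\varepsilon_r/(2\beta)\to1$ and $\varepsilon_r\to0$. Hence the constant $2$ in Proposition 3.3 cannot be increased. Likewise, "every $\varepsilon>0$" in Corollary 3.4 cannot be replaced by one fixed $\varepsilon$, even for polynomials. The case $r=1$ gives a divergent example of degree $16$.

## 4 Divergent polynomial examples

This section proves Proposition 3.6. Besides $\kappa$, we use the numbers
$$q=(2r)^2,\qquad m=\kappa-r-2,\qquad\rho=\kappa/q=(1+1/r)^2.$$
Write $x=(a,b_1,b_2,s_1,s_2,p)$. The letters $i,j$ always satisfy $\{i,j\}=\{1,2\}$. Define
$$R=s_1+s_2,\qquad E=p+R-1,\qquad w=a+b_1+b_2,$$
$$A_i=s_i-2s_j,\qquad c_i=a^mb_j^r+R^{\kappa-q-2}b_i^q.$$
Note that $A_1+A_2=-R$. The objective is
$$f=E^\kappa+P+Q,\qquad P=R^{\kappa-4}A_1^2A_2^2,\qquad Q=a^\kappa+b_1^\kappa+b_2^\kappa+c_1A_1^2+c_2A_2^2. \tag{7}$$

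This is a form of degree $\kappa$ in $x-x^*$, where $x^*=(0,0,0,0,0,1)$. It is nonnegative on $\mathbb R^6_+$, and it vanishes there exactly on the two segments
$$S_i=\{x\in\mathbb R^6_+: w=E=A_i=0\},\qquad i=1,2,$$
which meet at $x^*$. This proves Proposition 3.6(a).

The idea of the construction is as follows. Near $S_i$, the variable $b_i$ is penalized by $a^mb_i^r$, and $b_j$ is penalized by $b_j^q$. A step with a very small $\mu$ moves to the segment on which the larger of $b_1,b_2$ has to shrink less. A second step with the same $\mu$ reverses the order of $b_1$ and $b_2$. The next large drop of $\mu$ then sends the iterate to the other segment. We track the coordinates through their exponents in $\mu$, much as in the tropical analysis of central paths [2].

Below, $L=\ln(1/\mu)$, and all asymptotic symbols refer to $\mu\to0$ with $r$ fixed. A hat marks a quantity evaluated at the center $\hat x>0$, and $x$ denotes any minimizer of $f+\mu d(\cdot,\hat x)$. The first-order conditions are
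$$\mu(\hat t-t)=t\,\partial_tf(x)\qquad\text{for each coordinate }t. \tag{8}$$
We shall also use the identity
$$\tfrac16(\partial_{s_i}-\partial_{s_j})f=A_i\big[R^{\kappa-4}A_j(A_j-A_i)+c_i\big]-c_jA_j. \tag{9}$$

**Lemma 4.1** *Consider any family of centers, with $\mu\to0$, such that $\hat s_1,\hat s_2\ge1/10$, $1/3\le\hat R\le2/3$ and $\hat w+|\hat E|=o(1)$. Choose $i$ so that $|A_i|\le|A_j|$ at $x$.*

(a) *We have $f(x)=o(\mu)$, and*
$$|A_i|\le\mu^{1+o(1)},\qquad|E|\le\mu^{1/(\kappa-1)},\qquad|R-\hat R|\le|\hat E|+2\kappa\hat w+\mu^{1+o(1)}.$$

(b) *Suppose also that $\hat b_1+\hat b_2=o(\hat a)$ and*
$$\hat a=\mu^{\alpha+o(1)},\qquad\hat b_i=\mu^{\gamma+o(1)},\qquad\hat b_j=\mu^{\omega+o(1)},$$
*where $0\le\alpha\le1/\kappa$. Then $a,b_i,b_j$ satisfy the same relations with the exponents*
$$\alpha'=\frac{1+\alpha}{\kappa},\qquad\gamma'=\max\Big\{\gamma,\frac{1+\gamma-m\alpha'}{r}\Big\},\qquad\omega'=\max\Big\{\omega,\frac{1+\omega}{q}\Big\}.$$

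**Proof.** (a) Compare $x$ with the point $(\mu,\mu,\mu,\frac13,\frac16,\frac12)$. By Lemma 2.1(c),
$$f(x)/\mu+d(x,\hat x)\le\hat wL+O(1)=o(L).$$
In particular $f(x)\le\mu L$, so $|E|\le1$ and $R\le2$. The lower bound in Lemma 2.1(c) then shows that $s_1$, $s_2$ and $R$ are all $\mu^{o(1)}$.

Since $|A_j|\ge R/2$ and $P\le\mu L$, we get $|A_i|\le\mu^{1/2+o(1)}$. Thus $A_j=-(1+o(1))R$, and the bracket in (9) is at least $R^{\kappa-2}/2$. By (8), the left side of (9) is at most $\mu^{1+o(1)}$ in absolute value. So is $|c_jA_j|\le f(x)/|A_j|$. Therefore
$$|A_i|\le\mu^{1+o(1)},\qquad P\le\mu^{2+o(1)}.$$

After $c_1$ and $c_2$ are expanded, each of the seven terms of $Q$ is nonnegative and has positive degree in $(a,b_1,b_2)$. Euler's identity and (8) give
$$Q\le a\,\partial_af+b_1\partial_{b_1}f+b_2\partial_{b_2}f\le\mu\hat w. \tag{10}$$
Put $\xi=\kappa E^{\kappa-1}/\mu$ and $\Gamma=(s_1\partial_{s_1}+s_2\partial_{s_2})(P+Q)/\mu$. Euler's identity in $(s_1,s_2)$ gives
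$$0\le\Gamma\le\kappa(P+Q)/\mu\le\kappa\hat w+\mu^{1+o(1)}.$$
By (8), $\hat p-p=p\xi$ and $\hat R-R=R\xi+\Gamma$. Adding these equations yields
$$E+(p+R)\xi=\hat E-\Gamma.$$
Since $\kappa$ is even, $E$ and $\xi$ have the same sign. Hence $|E|$ and $(p+R)|\xi|$ are both at most $|\hat E|+\Gamma=o(1)$. This proves the bound on $|R-\hat R|$. As $p+R=1+E$, it also shows that $\xi=o(1)$. Consequently $|E|^{\kappa-1}\le\mu$ and $E^\kappa=o(\mu)$. Together with the bounds on $P$ and $Q$, this gives $f(x)=o(\mu)$.

(b) By (a), $R$ and $|A_j|$ are bounded above and away from zero. The equations (8) for $a,b_i,b_j$ read
$$\begin{aligned}
\mu(\hat a-a)&=\kappa a^\kappa+ma^m(b_i^rA_j^2+b_j^rA_i^2),\\
\mu(\hat b_i-b_i)&=\kappa b_i^\kappa+ra^mb_i^rA_j^2+qR^{\kappa-q-2}b_i^qA_i^2,\\
\mu(\hat b_j-b_j)&=\kappa b_j^\kappa+ra^mb_j^rA_i^2+qR^{\kappa-q-2}b_j^qA_j^2.
\end{aligned}$$
The last two equations show that the final term of the first is at most $m\mu(\hat b_1+\hat b_2)=o(\mu\hat a)$. Hence $\hat a=\Theta(a+a^\kappa/\mu)$, that is,
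$$a=\Theta\big(\min\{\hat a,(\mu\hat a)^{1/\kappa}\}\big).$$
This gives $\alpha'$, because $\alpha\le1/\kappa$.

Next, $b_i^\kappa\le\mu\hat b_i\le\mu\hat a$, so $b_i\le\mu^{\alpha'+o(1)}$. Since $\kappa-r=m+2$, it follows that $b_i^\kappa=o(a^mb_i^r)$. The terms containing $A_i^2$ in the last two equations are $o(\mu b_i)$ and $o(\mu b_j)$, respectively. Thus
$$\hat b_i=\Theta(b_i+a^mb_i^r/\mu),\qquad\hat b_j=\Theta(b_j+b_j^q/\mu),$$
which gives $\gamma'$ and $\omega'$. □

To describe a round of two steps, define $e_0=0$ and
$$e_1=1+\frac1\kappa,\qquad e_2=\rho+\frac\rho q,\qquad e_3=\rho+\frac1{r^2}+\frac{r+2}{r\kappa},\qquad e_4=\rho+\frac2{r^2}=\kappa\varepsilon_r.$$
These numbers are strictly increasing. Indeed, $e_1<e_2$ because $\rho>1$ and $q<\kappa$. Also $e_2<e_3$ because $\rho/q\le1/r^2$, and $e_3<e_4$ because $r(r+2)<\kappa$. Fix $\theta$ with
$$0<\theta<\min_{1\le t\le4}(e_t-e_{t-1})/e_4.$$
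Then $4\theta<1$ and $\theta<1/e_4$.

Write $u\ll v$ for $u<L^{-\theta}v$. Let $W_i(\mu)$ be the set of all $\hat x>0$ satisfying
$$\hat s_1,\hat s_2>\tfrac1{10},\qquad\tfrac25<\hat R<\tfrac35,\qquad|\hat E|\ll1,\qquad L^{-1}\ll\hat b_j\ll\hat b_i\ll\hat a\ll1.$$
For small $\mu$, this set is open and contains points with $\hat R=1/2$.

**Lemma 4.2** *For all sufficiently small $\mu$ the following holds. Let $\hat x\in W_i(\mu)$, and let $x',x''$ be two successive iterates from $\hat x$, both computed with parameter $\mu$. Then*

(a) *at both $x'$ and $x''$ we have $|A_i|+|E|+w\le\mu^{1/(2\kappa)}$ and $|R-\hat R|\le7\kappa L^{-\theta}$;*

(b) *if $\frac25<R(x'')<\frac35$, then $x''\in W_j(\mu_+)$, where $\mu_+=\exp(-\mu^{-\varepsilon_r})$.*

**Proof.** It suffices to verify the assertions along an arbitrary family with $\mu\to0$. Lemma 4.1(a) applies to the first step.

We claim that $|A_i|<|A_j|$ at $x'$. Otherwise $|A_i|\ge R/2$ there. Then $f(x')=o(\mu)$ implies $a^\kappa=O(\mu)$ and $b_i^q=O(\mu)$ at $x'$. By Lemma 2.1(c),
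$$d(x',\hat x)\ge\frac L\kappa(\hat a+\rho\hat b_i)-O(1). \tag{11}$$
Now consider the point $z$ given by
$$A_i=0,\qquad R=p=\tfrac12,\qquad a=\mu^{1/\kappa},\qquad b_i=\mu^{(\rho-r^{-2})/\kappa},\qquad b_j=\mu^{\rho/\kappa}.$$
Since $\rho-r^{-2}=(r+2)/r$, we have $a^\kappa=a^mb_i^r=b_j^q=\mu$ at $z$. Hence $f(z)=O(\mu)$, and
$$\frac{f(z)}{\mu}+d(z,\hat x)\le\frac L\kappa\big(\hat a+(\rho-r^{-2})\hat b_i+\rho\hat b_j\big)+O(1). \tag{12}$$
The minimality of $x'$, together with (11) and (12), gives $L(r^{-2}\hat b_i-\rho\hat b_j)\le O(1)$. This is impossible, because $L\hat b_i\to\infty$ and $\hat b_j=o(\hat b_i)$. The claim follows.

The coordinates $\hat a,\hat b_i,\hat b_j$ lie between $L^{-1}$ and $1$, so their exponents in $\mu$ are zero. By Lemma 4.1(b), the exponents of $(a,b_i,b_j)$ at $x'$ are
$$\kappa^{-1}(1,\ \rho-r^{-2},\ \rho). \tag{13}$$
In particular $b_1+b_2=o(a)$ at $x'$. Also $\min\{s_1,s_2\}=R/3+o(1)>1/10$ there. Thus $x'$ satisfies the hypotheses on the center in both parts of Lemma 4.1.

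By (5), $d(x'',x')\le f(x')/\mu=o(1)$. Therefore $x''-x'\to0$, and $|A_i|<|A_j|$ at $x''$ as well. Substituting (13) in Lemma 4.1(b), we find that the exponents of $(a,b_i,b_j)$ at $x''$ are
$$\kappa^{-1}(e_1,\ e_3,\ e_2). \tag{14}$$

(a) The first bound follows from (13), (14) and Lemma 4.1(a). By the same lemma, $R$ changes by at most $(1+6\kappa)L^{-\theta}+\mu^{1+o(1)}$ in the first step, and by at most $\mu^{1/\kappa+o(1)}$ in the second.

(b) Put $L_+=\ln(1/\mu_+)=\mu^{-e_4/\kappa}$. By (14), at $x''$ we have
$$a=L_+^{-e_1/e_4+o(1)},\qquad b_j=L_+^{-e_2/e_4+o(1)},\qquad b_i=L_+^{-e_3/e_4+o(1)}.$$
Moreover $|E|\le L_+^{-1/e_4}$ and $s_1,s_2>1/10$. By the choice of $\theta$, these relations imply the remaining conditions that define $W_j(\mu_+)$. □

**Proof of Proposition 3.6.** Part (a) was proved after (7). Choose a small $\nu_1>0$, and define
$$\nu_{t+1}=\exp(-\nu_t^{-\varepsilon_r}),\qquad\mu_{2t-1}=\mu_{2t}=\nu_t\qquad(t\ge1).$$
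If $\nu_1$ is small enough, the numbers $L_t=\ln(1/\nu_t)$ satisfy $L_{t+1}\ge2L_t$ and $7\kappa\sum_tL_t^{-\theta}<1/20$. Furthermore,
$$\ln(1/\mu_{k+1})\le\mu_k^{-\varepsilon_r}\le\sigma_k^{\varepsilon_r}\qquad\text{for all }k.$$
So $\{\mu_k\}$ is nonincreasing, tends to zero and satisfies (S$_{\varepsilon_r}$). Let
$$W=\{x\in W_1(\nu_1):|R-\tfrac12|<\tfrac1{20}\}.$$

(b) Let $x^0\in W$, and apply Lemma 4.2 inductively. The total change of $R$ is less than $1/20$, so $R$ stays in $(\frac25,\frac35)$. Hence $x^{2t-2}\in W_1(\nu_t)$ for odd $t$, and $x^{2t-2}\in W_2(\nu_t)$ for even $t$.

By Lemma 4.2(a), $R(x^k)$ converges to some $\bar R\in[\frac25,\frac35]$, while $w$ and $E$ tend to zero. In addition, $A_1\to0$ along the odd rounds and $A_2\to0$ along the even rounds. The sequence is therefore bounded, and its accumulation points are exactly
$$\Big(0,0,0,\tfrac{2\bar R}3,\tfrac{\bar R}3,1-\bar R\Big)\quad\text{and}\quad\Big(0,0,0,\tfrac{\bar R}3,\tfrac{2\bar R}3,1-\bar R\Big).$$

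(c) Let $x=u\circ u$ be near the accumulation point that lies on $S_i$, and put
$$G=\tfrac12\|\nabla F(u)\|=\Big(\sum_t t\,(\partial_tf(x))^2\Big)^{1/2},$$
where the sum runs over the six coordinates. In this neighborhood $s_1$, $s_2$, $p$ and $|A_j|$ are bounded away from zero, and $f\le1$. Let $C$ denote various constants.

The first inequality in (10), the Cauchy–Schwarz inequality and $w\le3f^{1/\kappa}$ give
$$Q\le\sqrt w\,G\le Cf^{1/(2\kappa)}G.$$
From $\partial_pf=\kappa E^{\kappa-1}$ we get $E^\kappa\le Cf^{1/\kappa}G$. Finally, (9) gives $|A_i|\le C(G+Q)\le CG$, so
$$P\le C|A_i|\sqrt P\le Cf^{1/2}G.$$
Adding the three bounds yields $f\le Cf^{1/(2\kappa)}G$. This is the Łojasiewicz property of order $1/(2\kappa)$. □

## 5 Conclusions

For the algorithm (3)–(4), a Łojasiewicz inequality does not by itself force bounded iterates to converge, in contrast with the quadratic proximal method. For locally Lipschitz $f$, under the Łojasiewicz property of order $\beta$ in square-root coordinates, they converge when $\ln(1/\mu_{k+1})\le C\sigma_k^\varepsilon$ for some $\varepsilon<2\beta$. The constant $2$ is optimal, even among polynomials in the homogeneous class of [12]. So the conclusion of [12, Proposition 3.4(b)] cannot be strengthened to convergence in general, although it can for locally Lipschitz subanalytic objectives and geometrically decreasing parameters.

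We have not settled the borderline case $\varepsilon=2\beta$, and we do not claim that every parameter sequence violating our condition admits a divergent example. It would also be interesting to find the least degree at which divergence occurs, and in particular to decide whether it can occur for a quadratic objective.
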